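# Breaking the square-root barrier for the worst-case normwise backward error of neural networks by exact refactorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case rounding error bounds for neural networks deteriorate with the width $n$. Part of this growth comes from summation and can be removed. A factor $\sqrt n$ remains in normwise bounds, because the condition number of a dense layer with respect to its weights can be that large. We show that this factor belongs to the architecture and not to the function computed. For every fixed $0<\varepsilon\le1/2$, every $n\times n$ matrix is exactly a product of $O(n^\varepsilon)$ matrices of polynomial order, with at most two nonzero entries per row and column, whose spectral norms multiply to the norm of the matrix. Consequently, every feed-forward network has an exactly equivalent network of polynomial size whose mixed backward error in the spectral norm is $O(n^\varepsilon u)$, where $u$ is the unit roundoff. This holds for every input in the standard model of arithmetic, provided that activations have relative error $O(u)$ and that the new weights are computed offline and then rounded. The size per layer is $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, so the result is structural rather than practical. Quasi-polynomial size gives a polylogarithmic bound. We also prove that, at unrestricted size, the best condition number of a linear network is $\Theta(\log n)$ for the worst matrix.

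*Keywords:* floating-point arithmetic; artificial neural networks; backward error; condition number; sparse matrix factorization.

## 1. Introduction

Neural networks are becoming wider while the number formats used to evaluate them are becoming shorter. When a guarantee is required for every input, these two trends conflict, since the available error bounds are products of the unit roundoff $u$ and a power of the width $n$.

Beuzeville et al. [6] set up a backward error analysis of feed-forward networks, together with a condition number with respect to the weights. Apart from the contribution of the activations, their componentwise backward error is of order $nu$ in the worst case. It is of order $\sqrt n\,u$ under the probabilistic model of Connolly et al. [7]. El Arar et al. [9] use related condition numbers to choose the precision of each accumulation. The factors that come from accumulation can be reduced by better summation [10, Chap. 4]. One factor resists all such improvements: changing each entry of a matrix $A$ by a relative amount $u$ can change $A$ by $\sqrt n\,u\|A\|$ in the spectral norm. Merely storing the weights can cause an error of this order.

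A condition number with respect to the weights, however, depends on how the function is represented. The weights of a trained network are fixed, so we may replace each layer, once and for all, by any sequence of linear layers with the same product. The objective of this work is to determine how much of the dependence on $n$ survives this freedom.

Our main result is that, at polynomial size, no fixed power of $n$ survives. Theorem 1 writes any $n\times n$ matrix exactly as

$$A=W_T\cdots W_1,\qquad \|W_T\|\cdots\|W_1\|=\|A\|,$$

with at most two nonzero entries in each row and column of each factor. For fixed $\varepsilon$ we obtain $T=O(n^\varepsilon)$ with factors of polynomial order. With factors of quasi-polynomial order we obtain $T=O((\log n\log\log n)^2)$. Theorem 2 deduces a deterministic mixed backward error of order $Tu$, in the spectral norm and with respect to the original weights, for networks whose activations are evaluated to relative accuracy $O(u)$.

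Two further results delimit what is possible. Surrounding one layer by fixed transforms of polynomial order, as in rotation-based quantization [3], gains at most a factor $O(\sqrt{\log n})$ in the worst case (Theorem 3). With no restriction on size, the optimal worst-case condition number of a linear network is $\Theta(\log n)$ (Theorem 4).

The closest earlier work lies outside numerical analysis. A product of sparse unitary matrices of order $N$ is essentially a quantum algorithm on $\log N$ qubits that queries a classical oracle. Our problem is thus related to the unitary synthesis problem of Aaronson and Kuperberg [1]. For a unitary matrix of order $n$, Rosenthal [20] used $\sqrt n$ queries up to logarithms. A recent preprint [18] achieves constant error with polylogarithmically many queries and qubits, which corresponds to quasi-polynomial $N$; see also [13]. Nehoran et al. [16] use three phase queries with exponential $N$. Our bounds at quasi-polynomial and exponential size should be regarded as exact numerical counterparts of these results, and the proofs may share ingredients. The regime of polynomial size, with its explicit trade-off between depth and width, is to our knowledge new.

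There is also a connection with operator algebras. By Pisier [19, Props. 15 and 16], the solution of Kadison's similarity problem announced in [17] implies that $k\times k$ block matrices factor into boundedly many scalar and block diagonal matrices. Their order depends on $k$ in an unspecified way. That statement could replace sections 3.3 and 3.4 in our recursion, but it would give no bound on the degree of the polynomial. Our construction is explicit and uses none of these recent results.

The paper is organized as follows. Section 2 gives the background. Section 3 constructs the factorization, and section 4 applies it to the rounding error analysis of networks. Section 5 studies the limits of refactorization, and section 6 concludes.

## 2. Background on rounding error analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, and call $X$ a contraction if $\|X\|\le1$. Absolute values of vectors and matrices, and inequalities between them, are componentwise. The symbol $\log$ denotes the logarithm to base two. The letter $c$ denotes a positive absolute constant that may change between occurrences.

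### 2.1. *Model of arithmetic*

We use the two deterministic models of [6], and also charge for the storage of the weights. As usual, underflow and overflow are excluded.

**Model 1** (Elementary operations) *Storing a real weight, and performing an addition or a multiplication, each incurs a relative error of at most $u$.*

**Model 2** (Activation functions) *Each evaluation of an activation function incurs a relative error of at most $\ell u$.*

The errors are otherwise arbitrary. For $ku<1$ we set $\gamma_k=ku/(1-ku)$, so that $e^{ku}\le1+\gamma_k$.

### 2.2. *Condition number*

A *linear network* for a real matrix $A\neq0$ is a sequence $\mathbf W=(W_1,\dots,W_T)$ of real matrices with $W_T\cdots W_1=A$. Its depth is $T$ and its width is the largest dimension of a factor. We perturb the weights componentwise, as in [6], and measure the effect in norm:

$$\kappa(\mathbf W)=\frac1{\|A\|}\max_{|\Delta W_t|\le|W_t|}\Big\|\sum_{t=1}^T W_T\cdots W_{t+1}\,\Delta W_t\,W_{t-1}\cdots W_1\Big\|.$$

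For vectors $x$ and $y$, let $x_t=W_t\cdots W_1x$ and $y_t=(W_T\cdots W_{t+1})^\top y$. Choosing the signs of the perturbations gives

$$\kappa(\mathbf W)=\frac1{\|A\|}\max_{\|x\|=\|y\|=1}\sum_{t=1}^T|y_t|^\top|W_t|\,|x_{t-1}|.\tag{2.1}$$

### 2.3. *The dense layer*

For a single $n\times n$ layer, $\kappa=\|\,|A|\,\|/\|A\|\le\sqrt n$. Equality holds for a normalized Hadamard matrix $H$, that is, an orthogonal matrix with entries $\pm n^{-1/2}$.

Actual rounding errors attain this order. Let $n$ be a power of four and let $A=H-\frac u4n^{-1/2}\mathbf 1\mathbf 1^\top$. Binary round to nearest stores $A$ as $H$, and $\|H-A\|=\sqrt n\,u/4$. No method of accumulation can recover this loss.

## 3. Norm-preserving sparse factorization of a layer

Recursive factorizations such as the cosine–sine decomposition apply two groups of half-size matrices one after the other, and therefore have depth of order $n$. We will apply only *one* group of moderately smaller matrices, all in parallel. The operations before and after it will involve only much smaller blocks. We work over $\mathbb C$ until the last step.

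### 3.1. *Sparse layers*

**Definition 1** (Sparse layers) *Let $b\ge2$. A $b$-layer is a contraction that, after permuting rows and columns, is block diagonal with rectangular blocks having at most $b$ rows and at most $b$ columns. Zero rows and columns are allowed. We denote by $\mathcal L_b(T,N)$ the set of products of at most $T$ $b$-layers, all of whose dimensions are at most $N$.*

This set is closed under adjoints, permutations of rows and columns, passage to submatrices, and multiplication by scalars of modulus at most one. In a product, depths add and the width is the largest of the widths. In a direct sum, after padding with identity layers, widths add and the depth is the largest of the depths.

**Lemma 1** (Elementary factorizations)

1. *A convex combination of $X_1\in\mathcal L_b(T,N_1)$ and $X_2\in\mathcal L_b(T,N_2)$ lies in $\mathcal L_b(T+2,N_1+N_2)$.*
2. *Every square contraction is the average of two unitary matrices.*
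3. *For $j\ge1$, the unitary Fourier matrix of order $2^j$ lies in $\mathcal L_2(j,2^j)$.*
4. *For $j\ge1$, a contraction with at most $w$ columns and at most $2^jw$ rows lies in $\mathcal L_{2w}(j,2^jw)$.*

*Proof* For part 1, write

$$\alpha X_1+(1-\alpha)X_2=\begin{bmatrix}\sqrt\alpha I&\sqrt{1-\alpha}I\end{bmatrix}(X_1\oplus X_2)\begin{bmatrix}\sqrt\alpha I\\ \sqrt{1-\alpha}I\end{bmatrix}.$$

For part 2, write each singular value as $(e^{\mathrm i\theta}+e^{-\mathrm i\theta})/2$. Part 3 is the fast Fourier transform.

Part 4 is the tall-skinny QR factorization [8]. The case $j=1$ is immediate. Otherwise pad $X$ with zeros to size $2^jw\times w$, and take thin QR factorizations $Q_1R_1$ and $Q_2R_2$ of its two halves. Then $X=(Q_1\oplus Q_2)\left[\begin{smallmatrix}R_1\\R_2\end{smallmatrix}\right]$. The right factor has size $2w\times w$ and norm $\|X\|$, and induction applies to $Q_1$ and $Q_2$. □

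### 3.2. *Restoring the norm*

We will often obtain a factorization of $X/\lambda$ when we need one of $X$. If $X$ is close to an isometry, the factor $\lambda$ can be exchanged for depth. The method is the oblivious amplitude amplification of Berry et al. [5].

**Lemma 2** (Amplification) *Let $\lambda\ge1$ and $0\le\tau\le1/2$. Suppose that $X/\lambda\in\mathcal L_b(T,N)$ and that $\big|\|Xv\|-\|v\|\big|\le\tau\|v\|$ for all $v$. Then there is $X'\in\mathcal L_{2b}(5\lambda T,(T+1)N)$ with $\|X'-X\|\le4\tau$.*

*Proof* Let $\nu$ be the smallest odd integer with $\nu\ge3\lambda$, and let $\mu=\sin(\pi/(2\nu))$. Then $\nu\le5\lambda$ and $\mu\le\min(1/2,1/\lambda)$. We may thus write $\mu X=W_T\cdots W_1$ with $b$-layers $W_t$ of size $n_t\times n_{t-1}$.

On $\mathbb C^{n_0}\oplus\dots\oplus\mathbb C^{n_T}$, let $G_t$ act on the summands $t-1$ and $t$ by

$$\begin{bmatrix}(I-W_t^*W_t)^{1/2}&-W_t^*\\ W_t&(I-W_tW_t^*)^{1/2}\end{bmatrix}\tag{3.1}$$

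and as the identity elsewhere. Each $G_t$ is a unitary $2b$-layer. Let $G=G_T\cdots G_1$, let $J$ be the inclusion of the first summand, let $V=GJ$, and let $\Pi$ be the projector onto the last summand. When $G$ is applied to $Jv$, summand $t$ is zero until $G_t$ acts. Hence the last block of the isometry $V$ is $\mu X$, and $V^*\Pi V=\mu^2X^*X$. Define

$$S=(2VV^*-I)(I-2\Pi)=G(2JJ^*-I)G^*(I-2\Pi),$$

and let $X'$ be the last block of $S^{(\nu-1)/2}V$. Diagonal sign matrices can be absorbed into adjacent layers, so $X'\in\mathcal L_{2b}(\nu T,(T+1)N)$.

Let $Xv=\sigma v'$ be a singular triple, and put $\sin\theta=\mu\sigma\in(0,3/4]$ with $0<\theta<\pi/2$. Then $Vv=\sin\theta\,\xi+\cos\theta\,\eta$, where $\xi$ is $v'$ placed in the last summand and $\eta$ is a unit vector in $\ker\Pi$. From $V^*\Pi Vv=\sin^2\theta\,v$ we get $V^*\xi=\sin\theta\,v$ and $V^*\eta=\cos\theta\,v$.

The plane spanned by $\xi$ and $\eta$ is therefore invariant under $S$. On this plane, $S$ is the reflection in the line of $\eta$ followed by the reflection in the line of $Vv$, which is a rotation by $2\theta$. Thus $X'v=g(\sigma)v'$, where $g(\sigma)=\sin(\nu\arcsin(\mu\sigma))$. We have $g(1)=1$ and, on $[1/2,3/2]$,

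$$|g'|\le\frac{\nu\mu}{\sqrt{1-9/16}}<3.$$

Hence $|g(\sigma)-\sigma|\le4\tau$ for every singular value $\sigma$. □

### 3.3. *Reducing the order by feedback*

We first need a large submatrix of small norm. The next lemma is a form of a theorem of Lunin [15]. We prove it by the barrier method of Batson et al. [4].

**Lemma 3** (Small corner) *If $r\ge17m$ and $m\geq1$, every unitary matrix of order $r$ has an $m\times m$ submatrix of norm at most $1/2$.*

*Proof* Fix $m$ columns and denote the rows of this $r\times m$ matrix by $v_i^*$, so that $\sum_iv_iv_i^*=I_m$. We select rows one at a time. Let $S$ be the sum of the $v_iv_i^*$ over the selected rows. We maintain a number $\alpha>\|S\|$ with $\operatorname{tr}(\alpha I-S)^{-1}\le8m$, starting from $S=0$ and $\alpha=1/8$.

Let $\delta=1/(8m)$ and $R=((\alpha+\delta)I-S)^{-1}$. The nonnegative numbers

$$\frac{v_i^*R^2v_i}{\delta\operatorname{tr}R^2}+v_i^*Rv_i$$

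sum to $1/\delta+\operatorname{tr}R\le16m$. During the first $m$ steps at least $16m$ rows are unselected, so this number is at most one for some unselected $v=v_i$. Then $v^*Rv<1$, whence $\|S+vv^*\|<\alpha+\delta$. By the Sherman–Morrison formula,

$$\operatorname{tr}\big((\alpha+\delta)I-S-vv^*\big)^{-1}=\operatorname{tr}R+\frac{v^*R^2v}{1-v^*Rv}\le\operatorname{tr}R+\delta\operatorname{tr}R^2\le\operatorname{tr}(\alpha I-S)^{-1}.$$

We may therefore select $v$ and replace $\alpha$ by $\alpha+\delta$. After $m$ steps, $\|S\|<1/4$. □

Now consider a unitary matrix

$$Q=\begin{bmatrix}Q_0&B\\C&D\end{bmatrix},\qquad D\in\mathbb C^{m\times m},\quad\|D\|\le\tfrac12.\tag{3.2}$$

Feeding its last $m$ outputs back into its last $m$ inputs through a unitary matrix $Z$ produces a smaller matrix $U$. We define it together with two companion matrices:

$$U=Q_0+BZ(I-DZ)^{-1}C,$$

$$E=\begin{bmatrix}I&C^*Z^*(I-D^*Z^*)^{-1}\end{bmatrix},\qquad F=\begin{bmatrix}I&BZ(I-DZ)^{-1}\end{bmatrix}.\tag{3.3}$$

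Identities of the following type are classical for characteristic functions of contractions [21].

**Lemma 4** (Feedback identity) *The matrix $U$ is unitary and $UE=FQ$. Suppose moreover that $Z=Z(z)$ is diagonal, with diagonal entries that are positive integer powers of $z$. Then the means of $E^*E$ and of $F^*F$ over the circle $|z|=1$ both equal $I$.*

*Proof* Let $K=(I-ZD)^{-1}ZC$, so that $E=[I\;\;K^*]$ and $U=Q_0+BK$. Given $\xi$, put $\omega=K\xi$. Then $\omega=Z(C\xi+D\omega)$, and so

$$QE^*\xi=Q\begin{bmatrix}\xi\\\omega\end{bmatrix}=\begin{bmatrix}U\xi\\Z^*\omega\end{bmatrix}.\tag{3.4}$$

Taking norms shows that $U$ is unitary. Multiplying (3.4) by $Q^*$ gives $\omega=B^*U\xi+D^*Z^*\omega$, that is,

$$Z^*\omega=(I-Z^*D^*)^{-1}Z^*B^*U\xi.$$

The right-hand side of (3.4) is thus $F^*U\xi$. Hence $QE^*=F^*U$, which is equivalent to $UE=FQ$.

Put $Y=ZD$. Since $CC^*=I-DD^*$,

$$KK^*=(I-Y)^{-1}(I-YY^*)(I-Y^*)^{-1}=I+\sum_{q\ge1}\big(Y^q+(Y^*)^q\big).$$

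The matrices $K$ and $Y^q$ contain only positive powers of $z$, so they have mean zero. Therefore $E^*E=\left[\begin{smallmatrix}I&K^*\\K&KK^*\end{smallmatrix}\right]$ has mean $I$, and so does $F^*F=QE^*EQ^*$. □

Thus $Q$ is the mean of $F^*UE$. It consists of an isometric encoding, a family of smaller unitary matrices acting in parallel, and the adjoint of another isometric encoding. It remains to choose $Z(z)$ so that both encodings are easy to factor.

### 3.4. *Factoring the encodings*

We give different groups of coordinates different powers of $z$, chosen so that each Fourier coefficient of an encoding depends on only a few groups. Fix an integer $s\ge2$ and set

$$k=2^{s+5},\qquad L=\lceil\log s\rceil+12,\qquad\tau=2^{1-L},\qquad M=k^{2L+3},$$

$$T_0=20\sqrt L\log(Mk),\qquad N_0=2k^2M\big(2\log(Mk)+1\big).$$

Note that $L\le k$.

There are positive integers $h_1,\dots,h_k\le Lk^{2L}$ such that distinct multisets of at most $L$ indices give distinct sums of the $h_j$. To see this, choose them one at a time. Those already chosen form at most $k^L$ such sums, including the empty one. The next integer need only avoid the quotients of a difference of two of these sums by an integer between $1$ and $L$. This excludes at most $Lk^{2L}$ values, one of which is zero. All the sums obtained are smaller than $M$.

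**Lemma 5** (One reduction step) *Let $w\ge1$ be an integer and let $Q$ be unitary of order $r$, with $17\le r\le kw$. There are $\mathcal E',\mathcal F'\in\mathcal L_{4w}(T_0,N_0w)$ and a direct sum $\mathcal U$ of $M$ unitary matrices of order at most $33r/34$ such that*

$$\|Q-\mathcal F'^*\mathcal U\mathcal E'\|\le15\tau.$$

*Proof* Let $m=\lfloor r/17\rfloor\ge r/34$. By Lemma 3 we may permute rows and columns so that (3.2) holds. Split the last $m$ coordinates into $k$ groups of size at most $w$, some possibly empty, with coordinate projectors $P_1,\dots,P_k$. Split the first $r-m$ coordinates into $k$ further groups of size at most $w$. In (3.3), take

$$Z(z)=\sum_{j=1}^kz^{h_j}P_j.$$

*Discretization.* Truncate the Neumann series to obtain

$$\widetilde E(z)=\Big[\,I\quad\sum_{q=1}^LC^*Z^*(D^*Z^*)^{q-1}\Big],\qquad\widetilde F(z)=\Big[\,I\quad\sum_{q=1}^LBZ(DZ)^{q-1}\Big].$$

On the unit circle these differ from $E$ and $F$ by at most $\tau$ in norm. Let $\mathcal E$ and $\mathcal F$ be obtained by stacking the matrices $M^{-1/2}\widetilde E(z)$ and $M^{-1/2}\widetilde F(z)$ over the $M$th roots of unity. Let $\mathcal U$ be the direct sum of the corresponding $U(z)$.

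The exponents of $z$ in $\widetilde E^*\widetilde E$ and $\widetilde F^*\widetilde F$ lie strictly between $-M$ and $M$. Their means over these roots thus equal their means over the circle. Lemma 4 and the triangle inequality in $L^2$ give, for unit vectors $v$,

$$\big|\|\mathcal Ev\|-1\big|\le\tau,\qquad\big|\|\mathcal Fv\|-1\big|\le\tau,\qquad\|\mathcal U\mathcal E-\mathcal FQ\|\le2\tau.\tag{3.5}$$

*Sparsity.* Write $\widetilde E(z)=\sum_{e=0}^{M-1}z^{-e}E_e$, and let $X$ be the stack of the $E_e$. Then $\mathcal E=(\Psi\otimes I_{r-m})X$, where $\Psi$ is the unitary Fourier matrix of order $M$. In particular $\|X\|\le2$.

We have $E_0=[I\;\;0]$. For $e\ge1$,

$$E_e=\Big[\,0\quad\sum C^*P_{j_q}D^*P_{j_{q-1}}\cdots D^*P_{j_1}\Big],$$

where the sum is over the words of length $q\le L$ with $h_{j_1}+\dots+h_{j_q}=e$. All these words are rearrangements of one multiset, so $j_1$ takes at most $L$ values. Hence every row of $X$ is supported in at most $L$ groups of columns.

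*Factorization.* Let $X_1,X_2,\dots$ be the submatrices of $X$ formed by the nonempty column groups. There are at most $2k$ of them, each with at most $w$ columns and at most $Mkw$ rows. By part 4 of Lemma 1,

$$\bigoplus_jX_j/2\in\mathcal L_{2w}\big(\log(Mk),2k^2Mw\big).$$

We have $X=S\bigoplus_jX_j$, where $S$ adds up, for each row of $X$, the contributions of the groups that support it. Apart from zero columns, $S/\sqrt L$ is a direct sum of row vectors of norm at most one, each with at most $L\le k$ entries. The adjoint of part 4, with one column, gives $S/\sqrt L\in\mathcal L_2(\log k,2k^2Mw)$. Including the Fourier transform, we obtain

$$\mathcal E/(2\sqrt L)\in\mathcal L_{2w}\big(2\log(Mk),2k^2Mw\big).$$

The same argument applies to $\mathcal F$, with $B$, $D$, $z^e$ in place of $C^*$, $D^*$, $z^{-e}$.

*Amplification.* By (3.5) and Lemma 2, there are contractions $\mathcal E',\mathcal F'\in\mathcal L_{4w}(T_0,N_0w)$ within $4\tau$ of $\mathcal E$ and $\mathcal F$. Finally,

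$$\mathcal F'^*\mathcal U\mathcal E'-Q=\mathcal F'^*(\mathcal U\mathcal E'-\mathcal FQ)+(\mathcal F'^*\mathcal F-I)Q.$$

The first term has norm at most $6\tau$. The second has norm at most $4\tau(1+\tau)+2\tau+\tau^2\le9\tau$. □

### 3.5. *Entire layer*

We now iterate Lemma 5. The remainder is passed to the recursion along with the main term, which makes the factorization exact.

**Lemma 6** (Block reduction) *For every integer $s\ge2$ there are $T_*\le(cs\log s)^2$ and $N_*\le2^{cs^2\log s}$ such that, for all $T$, $N$ and all integers $w\ge1$,*

$$\mathcal L_{2^s\cdot32w}(T,N)\subset\mathcal L_{32w}(T_*T,N_*N).$$

*Proof* For $i\ge0$ put

$$r_i=\min\{kw,16w(34/33)^i\},\qquad\lambda_i=(1+30\tau)^i,$$

$$t_i=1+i(2T_0+4),\qquad n_i=16w(10N_0)^i.$$

We claim that $X/\lambda_i\in\mathcal L_{16w}(t_i,n_i)$ for every contraction $X$ with both dimensions at most $r_i$. This is immediate when the dimensions are at most $16w$, and in particular for $i=0$.

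Assume the claim for $i$, and let $Q$ be unitary of order $r$ with $16w<r\le r_{i+1}$. By Lemma 5, $Q=\mathcal F'^*\mathcal U\mathcal E'+15\tau R$ for a contraction $R$. Partition $R$ into four blocks of dimensions at most $\lceil r/2\rceil$, and write $R=R_1+R_2$, where $R_1$ contains the diagonal blocks and $R_2$ the other two.

Up to permutations, $\mathcal U$, $R_1$ and $R_2$ are direct sums of $M$, two and two contractions, respectively. All of these have dimensions at most $33r/34\le r_i$. Now

$$\frac Q{\lambda_{i+1}}=\frac1{1+30\tau}\,\mathcal F'^*\frac{\mathcal U}{\lambda_i}\mathcal E'+\frac{30\tau}{1+30\tau}\,\frac{R_1+R_2}{2\lambda_i}$$

is a convex combination of an element of $\mathcal L_{16w}(t_i+2T_0,N_0n_i)$ and an element of $\mathcal L_{16w}(t_i+2,4n_i)$. It therefore lies in $\mathcal L_{16w}(t_i+2T_0+2,5N_0n_i)$. A general contraction, once padded to a square, is the average of two unitary matrices. This adds two layers and doubles the width, which proves the claim for $i+1$.

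Take $i=36s\ge24(s+1)$. Since $(34/33)^{24}>2$, we have $r_i=kw$. Since $\tau\le2^{-11}/s$, we have $\lambda_i\le e^{1080/2048}<2$. Thus $Q/2\in\mathcal L_{16w}(t_i,n_i)$ for every unitary $Q$ of order at most $kw$.

Apply Lemma 2 to $Q$, with $\lambda=2$ and tolerance zero, and average two unitary matrices once more. Every contraction with dimensions at most $kw$ then lies in $\mathcal L_{32w}(T_*,N_*w)$, where

$$T_*=10t_i+2,\qquad N_*=32(t_i+1)(10N_0)^i.$$

As $\log(Mk)=(2L+4)(s+5)$, we have $T_*=O(s^2L^{3/2})$ and $\log N_*=O(s^2L)$. These are within the stated bounds.

Finally, consider a $kw$-layer with dimensions at most $N$, and recall that $kw=2^s\cdot32w$. At most $2N/(32w)$ of its blocks have a dimension larger than $32w$. Factor these as above and leave the others unchanged. The resulting depth is at most $T_*$, and the width is at most $N+N_*N/16\le N_*N$. Doing this for each layer proves the lemma. □

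This leads to the main result.

**Theorem 1** (Norm-preserving sparse factorization) *Let $A\neq0$ be a real matrix with at most $n$ rows and columns, where $n\ge4$, and let $s$ be an integer with $2\le s\le\lceil\log n\rceil$. There is a linear network $\mathbf W$ for $A$, of depth $T$ and width $N$ satisfying*

$$T\le(cs\log s)^{2\lceil(\log n)/s\rceil},\qquad N\le n^{cs\log s},\tag{3.6}$$

*in which every factor has at most two nonzero entries per row and column, and*

$$\prod_{t=1}^T\|W_t\|=\|A\|,\qquad\|\,|W_t|\,\|\le\sqrt2\,\|W_t\|,\qquad\kappa(\mathbf W)\le\sqrt2\,T.\tag{3.7}$$

*In particular, each of the following can be achieved:*

*(a) for any $0<\varepsilon\le1/2$, depth $T\le c_\varepsilon n^\varepsilon$ and width $N\le n^{c\varepsilon^{-1}\log^2(1/\varepsilon)}$, where $c_\varepsilon$ depends only on $\varepsilon$;*

*(b) depth $T\le c(\log n\log\log n)^2$ and width $N\le n^{c\log n\log\log n}$.*

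*Proof* By scaling one factor we may assume that $\|A\|=1$. Let $j=\lceil(\log n)/s\rceil$. Then $A$ is a single $(32\cdot2^{sj})$-layer, and $j$ applications of Lemma 6 give $A\in\mathcal L_{32}(T_*^j,N_*^jn)$.

Replace every complex entry $\alpha+\mathrm i\beta$ by $\left[\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\right]$. This preserves products and norms, and the real matrix $A$ is a submatrix of its image. We obtain real $64$-layers of twice the width. Take the singular value decomposition of each block, and factor its orthogonal factors into Givens rotations and signs. Each $64$-layer becomes a product of at most $c$ real $2$-layers, with no increase in width. Since $sj\le3\log n$, we obtain (3.6).

All factors are contractions and their product has norm one, so each has norm one. A block $X$ of size at most $2\times2$ satisfies $\|\,|X|\,\|\le\|X\|_F\le\sqrt2\|X\|$. Together with (2.1), this proves (3.7).

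For (b), take $s=\lceil\log n\rceil$. For (a), choose $s=O(\varepsilon^{-1}\log(1/\varepsilon))$ such that $(cs\log s)^2\le2^{\varepsilon s}$. Then $T\le(cs\log s)^2n^\varepsilon$. If this $s$ exceeds $\lceil\log n\rceil$, the choice made for (b) satisfies the same bounds. □

Stopping the recursion early shows that an arbitrarily small polynomial overhead already lowers the exponent $1/2$.

**Corollary 1** (Nearly quadratic size) *For $0<\delta\le1/4$, every nonzero real $n\times n$ matrix has a linear network with $O(n^{2+c\delta})$ nonzero weights and $\kappa=O(n^{1/2-\delta})$.*

*Proof* Fix a constant $s$ with $T_*\le2^{s/4}$. In the preceding proof, apply Lemma 6 only $\lceil4\delta(\log n)/s\rceil$ times and pass to real matrices. We obtain $O(n^\delta)$ $b$-layers of width $O(n^{1+c\delta})$, with $b=O(n^{1-4\delta})$. A $b$-layer $W$ has at most $b$ nonzero entries per row and satisfies $\|\,|W|\,\|\le\sqrt b$. The result follows from (2.1). □

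## 4. Deterministic rounding error analysis for artificial neural networks

### 4.1. *Entire layer*

Let us evaluate the network of Theorem 1 under Model 1, on a floating-point vector $x$. Each term of each inner product undergoes at most three roundings: one for the weight, one for the product and one for the sum. Hence

$$\widehat x_t=(W_t+\Delta W_t)\widehat x_{t-1},\qquad|\Delta W_t|\le\big((1+u)^3-1\big)|W_t|.$$

By (3.7), Bernoulli's inequality and $\sqrt2<5/3$, we have $\|\Delta W_t\|\le((1+u)^5-1)\|W_t\|$. Expanding the product and using $\prod_t\|W_t\|=\|A\|$ gives

$$\widehat x_T=(A+\Delta)x,\qquad\|\Delta\|\le\big((1+u)^{5T}-1\big)\|A\|.\tag{4.1}$$

The width $N$ does not appear in this bound.

### 4.2. *Multi-layer neural network*

Consider the feed-forward network

$$y=f(A,x)=\phi_p(A_p\phi_{p-1}(\cdots\phi_1(A_1x)\cdots)),$$

whose nonzero weight matrices have dimensions at most $n$ and whose activations act entrywise. Its *refactorization* replaces each $A_i$ by the linear network of Theorem 1. In exact arithmetic it computes the same function on every input.

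**Theorem 2** (Deterministic error bound for refactorized networks) *Let $T$ and $N$ be the bounds in (3.6). The refactorization has $O(pTN)$ nonzero weights. Suppose that it is evaluated on a floating-point input $x$ under Models 1 and 2, with $(5T+\ell)u<1$. Then*

$$\widehat y=(I+\Theta)f(A+\Delta A,x),\qquad\|\Delta A_i\|\le\gamma_{5T+\ell}\|A_i\|,\quad i=1,\dots,p,$$

*where $\Theta$ is diagonal, $\|\Theta\|\le\ell u$, and the perturbations may depend on $x$. If in addition every $\phi_i$ is $1$-Lipschitz with $\phi_i(0)=0$, and $p(5T+\ell)u<1$, then*

$$\|\widehat y-y\|\le\gamma_{p(5T+\ell)}\,\|A_p\|\cdots\|A_1\|\,\|x\|.$$

*For fixed $\varepsilon$ and $\ell$, the backward error bound is thus $O(n^\varepsilon u)$ at polynomial size.*

*Proof* Let $z_i$ be the exact output of the $i$th activation and $\widehat z_i$ the computed one, with $\widehat z_0=z_0=x$. By (4.1) and Model 2,

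$$\widehat z_i=(I+\Theta_i)\phi_i\big((A_i+\Delta_i)\widehat z_{i-1}\big),$$

where $\Theta_i$ is diagonal and $\|\Theta_i\|\le\ell u$. Set $\Theta_0=0$, $\Theta=\Theta_p$ and

$$A_i+\Delta A_i=(A_i+\Delta_i)(I+\Theta_{i-1}).$$

With $\rho=(1+u)^{5T}(1+\ell u)\le e^{(5T+\ell)u}$, we have $\|\Delta A_i\|\le(\rho-1)\|A_i\|$. This proves the first bound.

Under the additional assumptions,

$$\|\widehat z_i-\phi_i(A_i\widehat z_{i-1})\|\le(\rho-1)\|A_i\|\|\widehat z_{i-1}\|,\qquad\|\widehat z_i\|\le\rho\|A_i\|\|\widehat z_{i-1}\|.$$

Induction gives $\|\widehat z_i-z_i\|\le(\rho^i-1)\|A_i\|\cdots\|A_1\|\|x\|$, which proves the second bound. □

## 5. Optimal condition number of a layer

Let $\mathbf W$ be any linear network for an $n\times n$ matrix $A$. Let $a_{t,i}$ be column $i$ of $W_T\cdots W_{t+1}$, and let $b_{t,j}^\top$ be row $j$ of $W_t\cdots W_1$.

For a uniform random sign vector $\sigma$, Khintchine's inequality states that $\mathbb E|b^\top\sigma|\ge\|b\|/\sqrt2$ [22]. Averaging the sum in (2.1) over independent normalized sign vectors $x$ and $y$ therefore gives

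$$\sum_t\sum_{i,j}\|a_{t,i}\|\,|(W_t)_{ij}|\,\|b_{t-1,j}\|\le2n\,\kappa(\mathbf W)\|A\|.\tag{5.1}$$

Both lower bounds below start from this inequality.

### 5.1. *Fixed transforms*

In Theorem 1, many factors depend on $A$. The next result, an elementary analogue of the one-query bound of Lombardi et al. [14], shows that one is not enough.

**Theorem 3** (One variable layer) *Fix all factors but one of a linear network of width $N$ with $n$ inputs and $n$ outputs. There is a matrix $A\in\{\pm1\}^{n\times n}$ such that every choice of the remaining factor that yields $A$ satisfies*

$$\kappa(\mathbf W)\ge c\sqrt{n/\log(2N)}.$$

*Proof* Let $W=W_t$ be the free factor. The vectors $a_i=a_{t,i}$ and $b_j=b_{t-1,j}$ are fixed. Draw $A$ uniformly at random and put $\theta=\sqrt{2\ln(8N^2)}$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $|a_i^\top Ab_j|\le\theta\|a_i\|\|b_j\|$ for all $i,j$. With probability at least $1/2$ we have $\|A\|\le c\sqrt n$ [23, Thm. 4.4.5]. For a matrix with both properties, (5.1) gives

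$$n^2=\operatorname{tr}(A^\top A)=\sum_{i,j}W_{ij}\,a_i^\top Ab_j\le c\,\theta\,n^{3/2}\kappa(\mathbf W).\qquad\square$$

### 5.2. *Arbitrary linear networks*

We finally remove all restrictions on depth, width and sparsity. The lower bound uses the logarithmic map of Kalton and Peck [11], in a way that resembles the entropy argument of Ailon [2]. The upper bound uses the sine transformation of Krivine [12].

**Theorem 4** (Optimal order at unrestricted size) *Every linear network for a normalized Hadamard matrix of order $n$ satisfies $\kappa\ge\frac18\ln n$. Every nonzero real $n\times n$ matrix has a linear network of width at most $4^n$ with $\kappa\le6(\lceil\log n\rceil+1)$.*

*Proof* For the lower bound, define $\Omega:\mathbb R^n\to\mathbb R^n$ by $\Omega(b)_j=b_j\ln(\|b\|/|b_j|)$, with value zero when $b_j=0$. Then $\Omega(\lambda b)=\lambda\Omega(b)$ for real $\lambda$. For positive $\alpha,\beta$ we have $\alpha\beta|\ln(\alpha/\beta)|\le(\alpha^2+\beta^2)/2$. Summing over the coordinates of two unit vectors and rescaling gives

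$$|v^\top\Omega(b)-\Omega(v)^\top b|\le\|v\|\|b\|.$$

Since $\Omega(v)^\top b$ is linear in $b$, any finite family of vectors $b^{(j)}$ satisfies

$$\Big|v^\top\Big(\Omega\big(\textstyle\sum_jb^{(j)}\big)-\sum_j\Omega(b^{(j)})\Big)\Big|\le2\|v\|\sum_j\|b^{(j)}\|.\tag{5.2}$$

Given a network for $H$, set $v_{t,i}=H^\top a_{t,i}$ and $\Phi_t=\sum_iv_{t,i}^\top\Omega(b_{t,i})$. The $b_{0,i}$ are coordinate vectors, so $\Phi_0=0$. The vectors $v_{T,i}=b_{T,i}$ are the rows of $H$, so $\Phi_T=\frac n2\ln n$. Moreover,

$$b_{t,i}=\sum_j(W_t)_{ij}b_{t-1,j},\qquad v_{t-1,j}=\sum_i(W_t)_{ij}v_{t,i}.$$

By homogeneity and (5.2),

$$|\Phi_t-\Phi_{t-1}|\le2\sum_{i,j}\|a_{t,i}\|\,|(W_t)_{ij}|\,\|b_{t-1,j}\|.$$

Summing over $t$ and using (5.1) yields $\frac n2\ln n\le4n\kappa$.

For the upper bound, assume that $\|A\|=1$ and pad $A$ to order $2^d$, where $d=\lceil\log n\rceil$. By (2.1), deleting the extra inputs and outputs afterwards does not increase $\kappa$. Let $\beta=\ln(1+\sqrt2)$ and $\Sigma_{ij}=\sin(\beta A_{ij})$. The spectral norm is submultiplicative for the entrywise product, so $\|\Sigma\|\le\sinh\beta=1$.

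Hence there are jointly Gaussian vectors $g$ and $g'$, each standard, with $\mathbb E\,g'g^\top=\Sigma$. Their sign vectors $\sigma$ and $\sigma'$ are each uniformly distributed, and

$$\mathbb E\,\sigma_i'\sigma_j=\frac2\pi\arcsin\Sigma_{ij}=\frac{2\beta}\pi A_{ij}.\tag{5.3}$$

For $0\le t\le d$, let $\mathcal H_t=\bigoplus_IL^2(\{\pm1\}^I)$, where $I$ runs over the dyadic index intervals of length $2^t$ and each cube carries the uniform probability. We use the orthonormal bases of normalized point indicators. These spaces have dimension at most $4^n$. Define the following maps:

- $S_0:\mathbb R^{2^d}\to\mathcal H_0$ sends $x$ to the family of functions $x_j\sigma_j$.
- For $t\ge1$, $S_t:\mathcal H_{t-1}\to\mathcal H_t$ adds the functions attached to the two halves of each interval.
- $P:\mathcal H_d\to\mathcal H_d$ is given by $(P\psi)(\sigma')=\mathbb E(\psi(\sigma)\mid\sigma')$.

Since $S_d\cdots S_0x$ is the function $\sigma^\top x$, equation (5.3) gives

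$$A=\frac\pi{2\beta}\,S_0^\top\cdots S_d^\top\,P\,S_d\cdots S_0.$$

We have $\|\,|S_0|\,\|=1$. The matrices $S_1,\dots,S_d$ are nonnegative with norm at most $\sqrt2$, and $P$ is doubly stochastic.

The map $S_0$ is an isometry whose values are families of mean-zero functions. For $t\geq1$, the maps $S_t$ and $S_t^\top$ preserve this property, as do $P$ and $P^\top$. On such families $S_t$ is an isometry, by independence, and so $S_t^\top$ is a contraction on them. Leaving the scalar $\pi/(2\beta)$ aside, all vectors $x_t$ and $y_t$ in (2.1) thus have norm at most one. Therefore

$$\kappa\le\frac\pi{2\beta}\big(3+2\sqrt2\,d\big)\le6(d+1).\qquad\square$$

### 5.3. *Summary and discussion*

TABLE 1 *Worst-case condition number of an $n\times n$ layer.*

| Architecture | Nonzero weights | Condition number | Result |
|---|---|---|---|
| Dense layer | $n^2$ | $\sqrt n$ | Section 2.3 |
| One layer between fixed transforms | polynomial | $\Omega(\sqrt{n/\log n})$ | Theorem 3 |
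| Partial refactorization | $O(n^{2+c\delta})$ | $O(n^{1/2-\delta})$ | Corollary 1 |
| Refactorization, fixed $\varepsilon$ | $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ | $O(n^\varepsilon)$ | Theorem 1(a) |
| Refactorization | $n^{O(\log n\log\log n)}$ | $O((\log n\log\log n)^2)$ | Theorem 1(b) |
| Best linear network | unrestricted | $\Theta(\log n)$ | Theorem 4 |

In the two rows given by Theorem 1, inner products have length at most two, so the bounds also cover every rounding error of the evaluation. The other rows concern perturbations of the weights only.

To guarantee a small relative error $\eta$ in the spectral norm, a dense layer needs $\log(1/\eta)+\frac12\log n-O(1)$ significand bits in the worst case, even with exact accumulation. After refactorization at polynomial size, $\log(1/\eta)+\varepsilon\log n+O_\varepsilon(1)$ bits suffice for the weights, the products and the sums together.

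The construction is explicit. It uses QR and singular value decompositions, matrix inverses and square roots, and two greedy selections. We assume that these are carried out offline in exact arithmetic, and we have not analysed their own rounding errors. The widths are far too large for practical use. In IEEE arithmetic, simulating a higher precision is much cheaper, although it relies on exactness properties that Model 1 does not provide. Note also that Theorem 2 is normwise, so it does not replace the componentwise bounds of [6] for sparse or badly scaled weights.

## 6. Conclusion

We asked whether the worst-case normwise error of a neural network layer must grow like the square root of its width. It need not. Every layer can be replaced by an exactly equivalent linear network of polynomial size whose backward error in the standard model is $O(n^\varepsilon u)$, with no assumption on the distribution of the weights, the inputs or the rounding errors. At unrestricted size, the unavoidable growth of the condition number of linear networks is logarithmic.

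Two questions remain open. We do not know whether a polylogarithmic condition number is possible for linear networks of polynomial size. Nor do we know whether the exponent $1/2$ can be lowered with only $n^{2+o(1)}$ weights.
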